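\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Lip}{\operatorname{Lip}}

\title{How much must an adaptive arrival cost vary?\\
A sharp exponent for moving horizon estimation with a smoothed prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving horizon estimation with quadratic costs, a smoothed prior and unconstrained residuals is studied for Lipschitz, exponentially detectable systems. Let $L>1$ be the Lipschitz constant of the dynamics, let $\kappa\lambda^k$ be the decay term of the detectability estimate, and put $\theta=2\ln L/\ln(1/\lambda)$. For large $\kappa$ we construct a single planar system, without process noise, on which the estimator fails for every horizon and every adaptation rule whose arrival cost weights vary by a factor of at most $c\kappa^\theta$: the error persists although the data are exact. In particular, every constant weight fails. Conversely, a periodic weight that varies by a factor $\kappa^\theta(\ln\kappa)^{O(1)}$ gives robust exponential stability on the whole class, for all horizons beyond $O(\ln\kappa)$ and with no stabilizability assumption. The exponent $\theta$ is therefore exact when the other constants are fixed and the detectability gain is not too small.
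\end{abstract}

\section{Introduction}

Moving horizon estimation (MHE) reconstructs the state of a system by fitting a model trajectory to the last $N$ measurements. Older data enter through an arrival cost, usually a weighted distance between the first state of the window and a prior. Two priors are common. The \emph{filtered} prior is the estimate that was issued $N$ steps earlier. The \emph{smoothed} prior is the second state of the previous optimal trajectory. It uses more recent information and avoids the cycling that the filtered prior can cause \cite{findeisen}.

The classical guarantees for smoothed priors rest on observability. For linear systems, \cite{rao} analysed a smoothing update that includes a correction for reused data. For observable nonlinear systems, \cite{alessandri} proved stability with a constant weight and a prior propagated one step from the previous window. Systems that split into an observable part and a contracting part were treated in \cite{sui}. For general detectable systems, the results of \cite{muller,hu} and their time-discounted successors \cite{knufer,schiller} use the filtered prior. As noted in \cite{turnpike}, the reason is that this prior turns a bound over one window into a contraction. That work proposes a third prior and analyses it under a turnpike assumption.

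The closest work is that of Deniz, Murillo, Sanchez, Genzelis and Giovanini \cite{deniz}. They combine the smoothed prior with the adaptive weight of \cite{sanchez}, and state robust stability for detectable systems at all long horizons. Their proof uses the weight only through upper and lower bounds. The ratio $\mathbb C_{P^{-1}}$ of these bounds enters their horizon estimate, which is best when the weight does not vary at all. However, the proof iterates its one-window bound as if the prior were the filtered one. This leaves open whether such bounds on the weight suffice for the smoothed prior, and which values of $\mathbb C_{P^{-1}}$ allow stability.

This paper answers both questions for quadratic costs and Lipschitz, exponentially detectable systems. In the worst case, $\mathbb C_{P^{-1}}$ has to be \emph{large}. Theorem~\ref{thm:lower} gives one system, without process noise, on which no horizon and no adaptation rule is stable unless the weight varies by more than $c\kappa^\theta$. Here $\kappa$ is the overshoot in the detectability estimate and $\theta$ is the exponent in \eqref{eq:theta}. Theorem~\ref{thm:upper} attains this bound up to a power of $\ln\kappa$, for an estimator with unconstrained residuals. To our knowledge, these are the first lower bound on the variation of an arrival cost and the first stability proof for the smoothed prior on this whole class. Together they exhibit a situation in which a time-varying weight succeeds while every constant weight fails at every horizon.

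Section~2 defines the system class and the estimator. Section~3 proves the two bounds. Section~4 applies the construction to constant weights and to the recursion used in \cite{deniz}, and Section~5 concludes.

\section{Preliminaries and setup}

\subsection{Notation}

The Euclidean norm is $|x|$, and $|x|_M^2=x^TMx$. The semidefinite order is $\preceq$, and $a_+=\max\{a,0\}$. For a map $g$, we write $g^j$ for its $j$-th iterate and $\Lip(g)$ for its Lipschitz constant. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

\subsection{Problem statement}

Consider
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,w_k),\qquad y_k=h(x_k)+v_k,
\end{equation}
where $x_k\in\mathcal X$ and $w_k\in\mathcal W$. Both sets are closed subsets of Euclidean spaces, $0\in\mathcal W$, and $f(\mathcal X\times\mathcal W)\subseteq\mathcal X$.

\begin{definition}
Let $L>1$, $0<\lambda<1$, $\gamma\ge1$ and $\kappa\ge3$. System \eqref{eq:sys} belongs to $\mathcal S(L,\lambda,\gamma,\kappa)$ if
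\begin{equation}\label{eq:lip}
|f(x,w)-f(x',w')|\le L|x-x'|+\gamma|w-w'|,\qquad |h(x)-h(x')|\le\gamma|x-x'|,
\end{equation}
and any two trajectories satisfy, for all $k\ge0$,
\begin{equation}\label{eq:ioss}
|x_k-x_k'|\le\kappa\lambda^k|x_0-x_0'|+\gamma\sum_{j<k}\lambda^{k-1-j}\big(|w_j-w_j'|+|h(x_j)-h(x_j')|\big).
\end{equation}
\end{definition}

Inequality \eqref{eq:ioss} is exponential incremental input/output-to-state stability (i-IOSS), the standard form of exponential detectability. We put
\begin{equation}\label{eq:theta}
\theta=\frac{2\ln L}{\ln(1/\lambda)}.
\end{equation}

Windows are indexed by their first sample $t\ge0$. At time $t+N$ the estimator minimizes
\begin{equation}\label{eq:cost}
\Psi_t=|\chi_0-\bar x_t|_{M_t}^2+\sum_{j=0}^{N-1}\tau^{2j}\big(|\omega_j|^2+|y_{t+j}-h(\chi_j)|^2\big)
\end{equation}
over $\chi_0\in\mathcal X$ and $\omega_j\in\mathcal W$, subject to $\chi_{j+1}=f(\chi_j,\omega_j)$. The weight $M_t\succ0$ is the matrix $P_t^{-1}$ of \cite{deniz}. A minimizer exists by coercivity. If $(\xi^t_j,\omega^t_j)_j$ is the one selected, the estimate and the next prior are
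\begin{equation}\label{eq:prior}
\hat x_{t+N}=\xi^t_N,\qquad \bar x_{t+1}=\xi^t_1 .
\end{equation}
At times $k<N$, the estimate comes from the same problem with horizon $k$, prior $\bar x_0\in\mathcal X$ and weight $M_0$.

The choice $\tau=1$ gives least squares. A choice $\tau>1$ gives, up to scaling, the cost with discount factor $\tau^{-2}$. Other positive definite stage weights can be absorbed in the coordinates of $w$ and $y$. As in \cite{deniz,sanchez}, the cost has no correction for reused data. We impose no constraint on the residuals. On a compact $\mathcal X$ with bounded noise, this is the same as taking the residual constraint set large enough.

\begin{definition}
A \emph{weight rule} assigns matrices $M_t\succ0$ to each run. It may depend on the model, on past and future data, and on the true state. It has \emph{range at most $C$ from time $T$} if there is one matrix $M\succ0$ such that
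\[
M\preceq M_t\preceq CM\qquad\text{for all } t\ge T \text{ and all runs.}
\]
When $T=0$ we simply say that it has range at most $C$.
\end{definition}

Every constant weight has range $1$, however ill conditioned it is. If $\underline m I\preceq M_t\preceq\overline m I$ in all runs, the range is at most the condition number $\mathbb C_{P^{-1}}=\overline m/\underline m$.

\begin{definition}
The estimator is \emph{robustly globally asymptotically stable} (RGAS) if there are $\Phi\in\mathcal{KL}$ and $\pi_w,\pi_v\in\mathcal K$ such that every run satisfies
\[
|\hat x_k-x_k|\le\Phi(|\bar x_0-x_0|,k)+\pi_w\big(\max_{j<k}|w_j|\big)+\pi_v\big(\max_{j<k}|v_j|\big),\qquad k\ge0 .
\]
\end{definition}

\section{Robust stability of moving horizon estimation with a smoothed prior}

\subsection{Weights of small range fail at every horizon}

\begin{theorem}\label{thm:lower}
Let $L>1$ and $0<\lambda<1$. There are positive constants $c,\gamma_*,\kappa_*$, depending only on $L$ and $\lambda$ and satisfying $c\kappa_*^\theta\ge2$, such that the following holds. For all $\gamma\ge\gamma_*$ and $\kappa\ge\kappa_*$, the class $\mathcal S(L,\lambda,\gamma,\kappa)$ contains a system with $\mathcal X=[0,1]\times[-1,1]$ and $\mathcal W=\{0\}$ that has this property.

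For every $N\ge1$, $\tau\ge1$ and $T\ge0$, and every weight rule of range at most $c\kappa^\theta$ from time $T$, there are an equilibrium $x_k\equiv x^*$, a prior $\bar x_0$ and a measurement noise with finitely many nonzero terms for which
\[
\inf_{k\ge T+N}|\hat x_k-x_k|>0,
\]
whichever minimizers are selected. If $T=0$ the noise is zero, so the estimator is not RGAS.
\end{theorem}

The system has false trajectories that match the true output for about $m\approx\ln\kappa/\ln(1/\lambda)$ steps, pass very close to the true state, and then diverge at rate $L$. Each shift of the window multiplies the cost of such a trajectory by about $L^2$. Before this cost justifies a jump to the true state, the estimator finds it cheaper to move a short way back along the false trajectory. This pushes the divergence out of the window again, much like the horizon effect in game search \cite{berliner}. To let the false trajectory run its course, the weight would have to grow by about $L^{2m}\approx\kappa^\theta$. The slow phase is produced by a narrow channel between a graph and the diagonal, as in intermittency \cite{pomeau}.

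\medskip
\noindent\textbf{Proof.}
Put
\[
\Lambda=\sqrt L,\quad \beta=\min\{1,\sqrt{L^2-\Lambda^2}\},\quad
\rho=\tfrac14\min\{\Lambda^{-3},1-L^{-1}\},\quad
\varepsilon_0=\tfrac12\beta(\Lambda-1)\Lambda^{-3}.
\]
Let $i\ge4$ be the least integer with $\Lambda^{-i}\le\rho$, and put $\gamma_1=\max\{L,\Lambda^{i+2}/(\Lambda-1)\}$. These numbers depend only on $L$. Let $n$ be the largest integer with
\[
\kappa_0:=(\Lambda/\lambda)^n\le\frac{\lambda\kappa}{2L},
\]
and take $\kappa_*\ge3$ so large that $n\ge2i+3$.

\medskip
\noindent\emph{Step 1: the hidden dynamics.}
The map
\[
q(z)=\min\big\{1-\Lambda(1-z),\ 1-\Lambda^{1-n}+\lambda(z-1+\Lambda^{-n})\big\}
\]
is an increasing bijection of $\mathbb R$. Its slope is $\Lambda$ to the left of $1-\Lambda^{-n}$ and $\lambda$ to the right. The points $b_j=q^{-j}(0)$ satisfy
\[
b_j=1-\Lambda^{-j}\quad(0\le j\le n),\qquad
b_{n+j}-b_{n+j-1}=(\Lambda-1)\Lambda^{-n}\lambda^{-j}\quad(j\ge1).
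\]
Let $m\ge n$ be the largest index with $b_m\le1+\rho$. Summing the increments gives
\[
\rho<b_{m+1}-1<\frac{(\Lambda-1)\lambda^{-m-1}}{(1-\lambda)\kappa_0}.
\]
Since $\kappa_0>\lambda^2\kappa/(2L\Lambda)$, the number $\lambda^{-m}$ is at least a constant multiple of $\kappa$. Also $L^{2m}=(\lambda^{-m})^\theta$. Hence
\begin{equation}\label{eq:C}
C:=\tfrac1{81}\,\varepsilon_0^2(1-L^{-2})L^{2(m-2i-4)}\ \ge\ c\kappa^\theta
\end{equation}
for some $c=c(L,\lambda)>0$. Enlarge $\kappa_*$ so that $c\kappa_*^\theta\ge2$. We prove the theorem for range $C$.

Put $\bar q=\min\{q,b_{m-1}\}$ and $g=\max\{\bar q,0\}$. The map $g:[0,2]\to[0,2]$ is nondecreasing and piecewise affine. Its slope is $\Lambda$ on $(b_1,b_n)$ and at most $\lambda$ elsewhere. An orbit visits $(b_1,b_n]$ fewer than $n$ times, and fewer than $i$ times if it starts in $[0,b_i]$. Therefore
\begin{equation}\label{eq:lipg}
\Lip(g^j)\le\kappa_0\lambda^j,\qquad \Lip\big(g^j|_{[0,b_i]}\big)\le(\Lambda/\lambda)^i\lambda^j .
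\end{equation}

\medskip
\noindent\emph{Step 2: cells.}
Let $R=2+2\kappa L/(L-1)$. A \emph{cell} is a system on $[-A,R]\times\mathbb R$ of the form
\[
z^+=F(z,s),\qquad s^+=B(z),\qquad h(z,s)=(H(z),s).
\]
For $2\le z\le R$, every cell has
\[
F=\max\{b_{m-1},\ (z-2)/\kappa,\ 2+L(z-2-2\kappa)\},\qquad B=0,\qquad H=z-2 .
\]
A cell of \emph{type I} has two parameters, an integer $A\ge1$ and a number $\varepsilon\in\{\varepsilon_0L^{-l}:l=0,1,\dots\}$. For $z\le2$ it is given by
\[
F=\begin{cases}
\max\big\{\bar q(z),\,-\min\{|s|,\varepsilon\}\big\},&0\le z\le2,\\[2pt]
\max\big\{-A,\ \min\{Lz,\,-\min\{|s|,\varepsilon\}\}\big\},&-A\le z\le0,
\end{cases}
\]
\[
B=\big(\min\{\varepsilon,\ \beta z,\ \beta(b_3-z)\}\big)_+,\qquad H=\min\{z,0\}.
\]
The two formulas for $F$ agree at $z=0$ because $q(0)=1-\Lambda\le-\varepsilon$. The choice of $\varepsilon_0$ gives $\varepsilon\le b_1/2$, and $B=\varepsilon$ on $[b_1/2,b_2]$.

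The single cell of \emph{type II} has $A=0$. For $0\le z\le2$ it is given by
\[
F=\max\big\{\bar q(z),\ \min\{Lz,b_i\}\big\},\qquad B=0,\qquad
H=\big(\min\{Lz/\gamma_1,\ b_{i+2}-z\}\big)_+ .
\]

Every cell has the following properties.
\begin{enumerate}
\item[(P1)] $F$ takes values in $[-A,R]$. At both ends of this interval, $F(z,s)=z$ and $B(z)=0$. The origin is an equilibrium with zero output.
\item[(P2)] $\Lip(H)\le1$, $H(-A)\le H\le H(R)$, and $H(R)-H(-A)\ge(R+A)/2$.
\item[(P3)] The map $(F,B)$ is $L$-Lipschitz.
\end{enumerate}
For (P3), note that the map is continuous and piecewise affine, and that on each piece $F$ depends on at most one variable. If it depends on $s$, the Jacobian has norm at most $1$. Otherwise, either $|F_z|\le L$ and $B'=0$, or $|F_z|\le\Lambda$ and $|B'|\le\beta$.

We claim that any two trajectories of a cell satisfy
\begin{equation}\label{eq:D}
|z_k-z_k'|\le2\kappa_0\lambda^k|z_0-z_0'|+\gamma_2\sum_{j=0}^{k}\lambda^{k-j}|H(z_j)-H(z_j')|,
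\qquad \gamma_2:=\frac{2\gamma_1}{\lambda}\Big(\frac\Lambda\lambda\Big)^i .
\end{equation}
Let $\Pi$ be the projection of $\mathbb R$ onto $[0,2]$. Put $u(o)=\Pi(o/\kappa)$ for type I. For type II, where $H\ge0$, put $u(o)=\max\{\Pi(o/\kappa),\min\{\gamma_1o,b_i\}\}$ for $o\ge0$. Then
\begin{equation}\label{eq:inj}
\Pi F(z,s)=\max\{g(\Pi z),\,u(H(z))\}.
\end{equation}
This is immediate except for type II with $z\le2$. In that case $0\le H\le1\le\kappa b_i$, so
\[
u(H(z))=\big(\min\{Lz,\ \gamma_1(b_{i+2}-z),\ b_i\}\big)_+ .
\]
For $z\le b_{i+1}$ this equals $\min\{Lz,b_i\}$, because $\gamma_1(b_{i+2}-b_{i+1})\ge1$. For $z\ge b_{i+1}$ we have $g(z)\ge b_i$, and both sides of \eqref{eq:inj} equal $g(z)$.

Since $g$ is nondecreasing, \eqref{eq:inj} gives
\[
\Pi z_k=\max\Big\{g^k(\Pi z_0),\ \max_{j<k}g^{k-1-j}\big(u(H(z_j))\big)\Big\}.
\]
By \eqref{eq:lipg} and $\kappa_0\le\kappa$, we have $\Lip(g^j\circ u)\le\gamma_1(\Lambda/\lambda)^i\lambda^j$. Finally, the identity $z=\Pi z+H(z)-H(\Pi z)$ gives $|z-z'|\le2|\Pi z-\Pi z'|+|H(z)-H(z')|$. These three facts prove \eqref{eq:D}.

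\medskip
\noindent\emph{Step 3: the system.}
There are countably many cells. List them so that each occurs infinitely often. Scale the state and output of the $r$-th entry by $\sigma_r=2^{-r}/(A+R)$, and translate its $z$-interval onto $[1-2^{1-r},1-2^{-r}]$. Add a constant to each copy of $H$ so that the copies join continuously. Restrict to $|s|\le1$ and extend by continuity to $z=1$. By (P1)--(P3), this defines an $L$-Lipschitz map $f:\mathcal X\to\mathcal X$ and a $1$-Lipschitz output $h=(H(z),s)$. Each strip is invariant.

Inequality \eqref{eq:D} is unchanged by scaling, so it holds within each strip. Consider trajectories $z_k\le z_k'$ in different strips, counting $z=1$ as a degenerate strip. Let $\zeta$ be the right end of the first strip and $\zeta'\ge\zeta$ the left end of the second. Both give constant trajectories. Inequality \eqref{eq:D} holds for the pairs $(z,\zeta)$ and $(\zeta',z')$. It also holds for $(\zeta,\zeta')$, since $\zeta'-\zeta\le2(H(\zeta')-H(\zeta))$ and $\gamma_2\ge2$. By (P2), the differences of $z$ and of $H$ both add up over these three pairs. Thus \eqref{eq:D} holds on all of $\mathcal X$.

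Now $|x_k-x_k'|\le L(|z_{k-1}-z_{k-1}'|+|s_{k-1}-s_{k-1}'|)$, and $s$ is an output. This yields \eqref{eq:ioss} with overshoot $2L\kappa_0/\lambda\le\kappa$ and gain $\gamma_*:=L(\gamma_2+1)$.

\medskip
\noindent\emph{Step 4: choice of a cell.}
Fix $N,\tau,T$ and a rule with $M\preceq M_t\preceq CM$ for $t\ge T$. Put $\eta=\tau^{-2}\le1$ and
\[
Q_t=\eta^{N-1}\big(M_t+\operatorname{diag}(0,1)\big),\qquad \mu_t=\min_{s\in\mathbb R}|(1,s)|^2_{Q_t}.
\]
Define $Q$ and $\mu$ from $M$ in the same way. Then $\mu\le\mu_t\le C\mu$ for $t\ge T$, and the minimizing $s_t^*$ satisfies $|s^*_t|\le S:=(C\mu/\lambda_{\min}(Q))^{1/2}$. The numbers $\mu$ and $S$ do not depend on the run.

For a sequence of $N$ vectors, write $\|o\|^2=\sum_{j<N}\eta^{N-1-j}|o_j|^2$. In a given cell, let $V(z)$ be this squared norm of the first $N$ outputs of the orbit of $(z,0)$. Put
\[
J=[b_i,b_m]\subseteq[1-\rho,1+\rho],\qquad J'=[1-4\rho,1+4\rho]\subseteq[b_3,2].
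\]
For $z\in J'$, the value $F(z,s)$ does not depend on $s$, and $B(z)=0$. We find a cell with three properties:
\begin{enumerate}
\item[(a)] $V(b_m)\le\mu\rho^2/9$;
\item[(b)] if $z\in J'$ and $V(z)\le9C\mu\rho^2$, then $F(z,0)\in J$;
\item[(c)] the orbits that start in $J'\times\{0\}$ are uniformly bounded away from the origin.
\end{enumerate}

\emph{Case 1: $N\ge i+3$ and $9C\mu\rho^2<\varepsilon_0^2L^{2(N-i-3)}$.}
Take a cell of type I with
\begin{equation}\label{eq:eps}
9C\mu\rho^2<\varepsilon^2L^{2(N-i-3)}\le9L^2C\mu\rho^2,\qquad A\ge\varepsilon L^N .
\end{equation}
The orbit of $(b_m,0)$ is
\[
(b_m,0),\ \dots,\ (b_2,0),\ (b_1,\varepsilon),\ (0,\varepsilon),\ (-\varepsilon,0),\ (-L\varepsilon,0),\ \dots
\]
Its output vanishes for $j\le m-2$ and has norm at most $\varepsilon L^{j-m+1}$ afterwards. So $V(b_m)\le\varepsilon^2L^{2(N-m)}/(1-L^{-2})$, and (a) follows from \eqref{eq:C} and \eqref{eq:eps}.

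Any orbit from $J'\times\{0\}$ reaches $z_{j_0}\in(b_1,b_2]$ at some time $j_0\le m-2$. Moreover $j_0\le i-1$ if $z_0\le b_{i+1}$. The next state has $z_{j_0+1}\in(0,b_1]$ and $s_{j_0+1}=\varepsilon$, so $z_{j_0+2}\in[-\varepsilon,0]$. If $z_{j_0+1}\le b_1/2$, then $q(z_{j_0+1})\le-\varepsilon$ and $z_{j_0+2}=-\varepsilon$. Otherwise $s_{j_0+2}=\varepsilon$. In both cases
\begin{equation}\label{eq:escape}
z_{j_0+3+l}\le-\min\{A,\varepsilon L^l\},\qquad l\ge0 .
\end{equation}
Every state of the orbit thus has norm at least $\varepsilon$, which is (c). If $z_0\le b_{i+1}$, then \eqref{eq:escape} gives
\[
V(z_0)\ge z_{N-1}^2\ge\varepsilon^2L^{2(N-i-3)}>9C\mu\rho^2 .
\]
If $z_0>b_{i+1}$, then $F(z_0,0)\in J$. This proves (b).

\emph{Case 2: all other values of $N$ and $\mu$.}
Take the cell of type II. On $J'$ we have $Lz\ge1$, so $F=\max\{\bar q,b_i\}$ maps $J'$ into $J$. This gives (b) and (c). The output of the orbit of $(b_m,0)$ vanishes for $j\le m-i-2$ and has norm at most $1$ afterwards. Hence $V(b_m)\le(N-m+i+1)_+$. If $N\le i+2$ this is zero, because $m\ge2i+3$. Otherwise $\varepsilon_0^2L^{2(N-i-3)}\le9C\mu\rho^2$. Since $l_+\le L^{2l}/(L^2-1)$ for every integer $l$, we obtain
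\[
V(b_m)\le\frac{9C\mu\rho^2\,L^{2(2i+4-m)}}{\varepsilon_0^2(L^2-1)}\le\frac{\mu\rho^2}{9},
\]
which is (a).

\medskip
\noindent\emph{Step 5: the run.}
Choose a copy of this cell with $\sigma_rS\le1$, and let the true state rest at its origin. From now on we use the unscaled state and output coordinates of that copy, extended affinely to all of $\mathcal X$. This multiplies the cost by a constant. The true output is now zero, and the state constraint allows all $|s|\le S$.

If $T=0$, take $\bar x_0=(b_m,0)$ and $v=0$. Suppose $T\ge1$. Since $F(\cdot,0)$ maps $[2,R]$ onto $[b_{m-1},R]$, some $\bar x_0\in[2,R]\times\{0\}$ has $f^T(\bar x_0)=(b_m,0)$. Take $v_j=h(f^j(\bar x_0))$ for $j\le T+N-2$, and $v_j=0$ afterwards. In each window $t<T$ the prior has zero cost, so it is the unique minimizer.

In either case $\bar x_T=(b_m,0)$. In a window $t\ge T$, the nonzero noise samples are among the outputs counted in $V(b_m)$, and they carry weights no larger than they do there. By (a),
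\begin{equation}\label{eq:noise}
\|(v_t,\dots,v_{t+N-1})\|\le\rho\sqrt\mu/3,\qquad t\ge T .
\end{equation}

Suppose that $t\ge T$ and $\bar x_t=(\bar z,0)$ with $\bar z\in J$. Let $U(z,s)$ be $\eta^{N-1}\Psi_t$ evaluated at $\chi_0=(z,s)$, and let $U_0$ be the same function with the noise set to zero. By \eqref{eq:noise} and the triangle inequality, $|\sqrt U-\sqrt{U_0}|\le\rho\sqrt\mu/3$. The first output contains $s$, so
\begin{align*}
U_0(z,s)&\ge|(z-\bar z,s)|_{Q_t}^2\ge\mu_t(z-\bar z)^2&&\text{on all of }\mathcal X,\\
U_0(z,s)&=|(z-\bar z,s)|_{Q_t}^2+V(z)&&\text{for }z\in J'.
\end{align*}
The point $(b_m,(b_m-\bar z)s_t^*)$ is feasible, and there $\sqrt{U_0}\le2\rho\sqrt{\mu_t}+\rho\sqrt\mu/3$. Every minimizer $(\hat z,\hat s)$ of $U$ therefore satisfies
\[
\sqrt{U_0(\hat z,\hat s)}\le2\rho\sqrt{\mu_t}+\rho\sqrt\mu\le3\rho\sqrt{\mu_t}.
\]
It follows that $|\hat z-\bar z|\le3\rho$, so $\hat z\in J'$, and then that $V(\hat z)\le9C\mu\rho^2$. By (b), $\bar x_{t+1}\in J\times\{0\}$.

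By induction, for every $t\ge T$ we have $\hat x_{t+N}=f^N(\hat z,0)$ for some $\hat z\in J'$. Property (c) completes the proof.
\hfill$\square$

\begin{remark}
A prescribed sequence $M_t$ with a positive definite limit has range at most $2$ from some time on. By Theorem~\ref{thm:lower}, it cannot guarantee convergence under vanishing noise on this system, at any horizon. This covers every prescribed monotone sequence between two positive definite bounds, however far apart the bounds are.
\end{remark}

\subsection{A periodic weight of nearly minimal range}

The construction suggests a remedy. One window with a small weight produces a trajectory that fits the data well. Larger weights then keep the prior near that trajectory until detectability has reduced its error. A single large weight may not do this efficiently, since each nonconvex minimization can double the distance from the trajectory. The direct estimate then costs $(2L)^{2p}$ over $p$ steps, instead of $L^{2p}$. We avoid this loss by repeating the idea on all dyadic time scales.

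Fix $\tau\in[1,1/\lambda)$ and put
\[
G=\frac{\sqrt2\,\gamma\tau}{\sqrt{1-\lambda^2\tau^2}},\quad
\alpha=1+\frac{\gamma G}{\sqrt{L^2-1}},\quad a=(\alpha+2)^2,\quad
p=\Big\lceil\frac{\ln(8\kappa)}{\ln(1/\lambda)}\Big\rceil,\quad \bar\nu=\lceil\log_2p\rceil .
\]
Let $\nu(t)$ be the exponent of the largest power of $2$ that divides $t$. Define $M_t=\mu_tI$ by
\begin{equation}\label{eq:sched}
\mu_0=\frac1{64\,(G+L^pa^{\bar\nu})^2},\qquad \mu_t=a^{-2\nu(t)}\quad(1\le t<p),\qquad \mu_{t+p}=\mu_t .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $1\le\tau<1/\lambda$. There is $c'=c'(L,\lambda,\gamma,\tau)$ such that the weights \eqref{eq:sched} have condition number at most $c'\kappa^\theta(\ln\kappa)^{c'}$. Moreover, there are $N_0\le c'\ln\kappa$, $K>0$ and $\vartheta\in(0,1)$, depending only on $L,\lambda,\gamma,\kappa,\tau$, with the following property. For every system in $\mathcal S(L,\lambda,\gamma,\kappa)$, every $N\ge N_0$ and every selection of minimizers, the estimator \eqref{eq:cost}--\eqref{eq:prior} with these weights satisfies
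\begin{equation}\label{eq:rges}
|\hat x_k-x_k|\le K\tau^{-\min\{k,N\}}\vartheta^{(k-N)_+}|\bar x_0-x_0|
+KS_N\max_{j<k}\vartheta^{(k-N-j)_+}\big(|w_j|+|v_j|\big),
\end{equation}
where $S_N^2=\sum_{j=1}^N\tau^{-2j}$. In particular, it is RGAS, and its error tends to zero if the disturbances do.
\end{theorem}

\noindent\textbf{Proof.}
All $\mu_t$ lie in $[\mu_0,1]$. The bound on the condition number follows from $L^{2p}\le L^2(8\kappa)^\theta$ and $a^{\bar\nu}\le a\,p^{\log_2a}$.

Let $N\ge p$. Below, $K$ denotes constants that do not depend on $N$ or on the system. For fixed $L,\lambda,\gamma,\tau$, each is bounded by a power of $\kappa$. The quantities $L^p$, $\tau^p$, $a^{\bar\nu}$ and $1/\mu_0$ are of this kind.

\medskip
\noindent\emph{Step 1: one window.}
Let $\psi_t^2$ be the optimal value of \eqref{eq:cost}, and put
\[
r_t=|\bar x_t-x_t|,\qquad e_t=|\xi^t_0-x_t|,\qquad d_t^2=\sum_{j<N}\tau^{2j}\big(|w_{t+j}|^2+|v_{t+j}|^2\big).
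\]
The true trajectory is feasible, so
\begin{equation}\label{eq:A1}
\psi_t\le\sqrt{\mu_t}\,r_t+d_t,\qquad |\xi_0^t-\bar x_t|\le\psi_t/\sqrt{\mu_t},\qquad e_t\le2r_t+d_t/\sqrt{\mu_t}.
\end{equation}
Apply \eqref{eq:ioss} to the optimal and the true trajectory. Their output difference is at most the residual plus the measurement noise. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:A2}
|\xi^t_j-x_{t+j}|\le\kappa\lambda^je_t+G\tau^{-j}(\psi_t+d_t),\qquad0\le j\le N .
\end{equation}

\medskip
\noindent\emph{Step 2: two windows.}
Consider the first period, and put $D=\max_{t<p}d_t$ and $E=\max_{t<p}e_t$. For $j\ge1$ let
\[
\Delta(t,j)=|\bar x_{t+j}-\xi^t_j| .
\]
This is the distance by which the prior has drifted from the trajectory found in window $t$. By \eqref{eq:prior}, $\Delta(t,1)=0$.

Let $0\le t<t'=t+j<p$. Continue $\xi^t$ beyond its window with zero process noise, and use it as a candidate in window $t'$. Its arrival cost is $\mu_{t'}\Delta(t,j)^2$, and its first $N-j$ stages cost at most $\psi_t^2$. Each disturbance at a time in $[t+N,t'+N-1]$ has norm at most $\tau^{p-N}D$. By \eqref{eq:lip}, the residual at time $t+N+l$, for $0\le l<j$, is therefore at most
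\[
\gamma L^l|\xi^t_N-x_{t+N}|+K\tau^{-N}D .
\]
These last $j$ stages have weights at most $\tau^{2N}$. By \eqref{eq:A2},
\[
\tau^N|\xi^t_N-x_{t+N}|\le\kappa(\lambda\tau)^NE+G(\psi_t+D).
\]
Since $\sum_{l<j}L^{2l}\le L^{2j}/(L^2-1)$, optimality in window $t'$ yields
\begin{equation}\label{eq:A3}
\psi_{t'}\le\sqrt{\mu_{t'}}\,\Delta(t,j)+\alpha L^j\psi_t+\varphi,\qquad \varphi:=K\big(D+(\lambda\tau)^NE\big),
\end{equation}
with one value of $\varphi$ for all such $t$ and $t'$.

Next we compare the two optimal trajectories. Their process noise sequences have Euclidean norms at most $\psi_t$ and $\psi_{t'}$. By \eqref{eq:lip}, \eqref{eq:A1} and the Cauchy--Schwarz inequality, for $j+l\le p$,
\begin{equation}\label{eq:A4}
|\xi^{t'}_l-\xi^t_{j+l}|\le L^l\Big(\Delta(t,j)+\psi_{t'}/\sqrt{\mu_{t'}}+\alpha(\psi_{t'}+\psi_t)\Big).
\end{equation}

\medskip
\noindent\emph{Step 3: dyadic induction.}
We show that, for all $i\ge0$ and $t\ge0$,
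\begin{equation}\label{eq:dyadic}
\Delta(t,j)\le L^ja^i(\psi_t+\varphi)\qquad\text{if } 2^i \text{ divides } t,\quad 1\le j\le2^i,\quad t+j\le p .
\end{equation}
For $i=0$ the left side is zero. Assume \eqref{eq:dyadic} for $i$, and let $2^{i+1}$ divide $t$. Only the values $j=2^i+l$ with $1\le l\le2^i$ need proof.

Put $t'=t+2^i$ and $Z=L^{2^i}(\psi_t+\varphi)$. Then $1\le t'<p$ and $\nu(t')=i$, so $\sqrt{\mu_{t'}}=a^{-i}$. The induction hypothesis gives $\Delta(t,2^i)\le a^iZ$, and \eqref{eq:A3} gives $\psi_{t'}\le(1+\alpha)Z$. Using the hypothesis at $t'$ and then \eqref{eq:A4}, we find
\begin{align*}
\Delta(t,j)&\le\Delta(t',l)+|\xi^{t'}_l-\xi^t_j|\\
&\le L^la^i(2+\alpha)Z+L^l\big(a^i+a^i(1+\alpha)+\alpha(2+\alpha)\big)Z\\
&\le(2+\alpha)^2L^la^iZ=L^ja^{i+1}(\psi_t+\varphi).
\end{align*}
This proves \eqref{eq:dyadic}.

\medskip
\noindent\emph{Step 4: contraction over a period.}
For $1\le j\le p$ we have $r_j\le\Delta(0,j)+|\xi^0_j-x_j|$. Apply \eqref{eq:dyadic} with $t=0$ and $i=\bar\nu$, together with \eqref{eq:A1} and \eqref{eq:A2}. Since $(G+L^pa^{\bar\nu})\sqrt{\mu_0}=1/8$,
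\begin{equation}\label{eq:rj}
r_j\le\big(\tfrac18+2\kappa\lambda^j\big)r_0+K\big(D+(\lambda\tau)^NE\big).
\end{equation}
With \eqref{eq:A1}, this implies $E\le K(r_0+D+(\lambda\tau)^NE)$. Take the same $K\ge1$ in these two inequalities, and let $N_0\ge p$ be least with $16K^2(\lambda\tau)^{N_0}\le1$. Then $N_0=O(\ln\kappa)$. For $N\ge N_0$ we get $E\le2K(r_0+D)$. Substituting in \eqref{eq:rj} and using $2\kappa\lambda^p\le1/4$ gives, with a new constant,
\[
r_p\le\tfrac12r_0+KD,\qquad r_j\le K(r_0+D)\quad(0\le j\le p).
\]
The same holds in every period. Iterating and summing a geometric series, with $\vartheta=2^{-1/(2p)}$, we obtain
\begin{equation}\label{eq:rt}
r_t\le K\Big(\vartheta^tr_0+\sup_{t'\ge0}\vartheta^{(t-t')_+}d_{t'}\Big).
\end{equation}

Now let $k=t+N$. Disturbances at times $k$ and later affect neither $x_k$ nor the problems solved up to time $k$, so we may set them to zero. Then $d_{t'}\le d_t$ for $t'>t$, and the supremum in \eqref{eq:rt} can be restricted to $t'\le t$. By \eqref{eq:A1} and \eqref{eq:A2},
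\[
|\hat x_k-x_k|\le K\tau^{-N}(r_t+d_t).
\]
Also $\tau^{-N}d_{t'}\le S_N\max_{t'\le j<t'+N}(|w_j|+|v_j|)$, and $t-t'\ge(k-N-j)_+$ for these $j$. This proves \eqref{eq:rges} for $k\ge N$. For $k<N$, use \eqref{eq:A1} and \eqref{eq:A2} with $t=0$ and horizon $k$.
\hfill$\square$

\medskip
The two theorems determine the required variation up to a logarithmic factor.

\begin{corollary}
Fix $L>1$, $0<\lambda<1$, $\gamma\ge\gamma_*$ and $1\le\tau<1/\lambda$. Let $C^*(\kappa)$ be the infimum of the numbers $C$ such that every system in $\mathcal S(L,\lambda,\gamma,\kappa)$ admits a horizon and a weight rule of range at most $C$ that make the estimator RGAS. Then
\[
c\,\kappa^\theta\le C^*(\kappa)\le c'\kappa^\theta(\ln\kappa)^{c'}\qquad\text{for all }\kappa\ge\kappa_* .
\]
The same bounds hold with the condition number $\mathbb C_{P^{-1}}$ in place of the range.
\end{corollary}

The lower bound allows matrix weights tailored to the system and to the run. The upper bound uses one scalar sequence for the whole class. Feedback from the data therefore cannot improve the exponent.

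\begin{remark}
For $\tau>1$, the disturbance gain in \eqref{eq:rges} is bounded independently of $N$. For $\tau=1$ our bound is proportional to $\sqrt N$, so we do not obtain the horizon-independent least-squares gains stated in \cite{deniz}.
\end{remark}

\begin{remark}
The obstruction is specific to the smoothed prior. With the constant weight $(4G)^{-2}I$ and $N\ge p$, inequalities \eqref{eq:A1} and \eqref{eq:A2} give $|\hat x_{t+N}-x_{t+N}|\le r_t/2+Kd_t$. Under the filtered update $\bar x_{t+N}=\hat x_{t+N}$, the left side is $r_{t+N}$, and stability follows as in \cite{muller,schiller}. Under \eqref{eq:prior} it is not $r_{t+N}$. Theorem~\ref{thm:lower} shows that two-sided bounds on the weight cannot bridge this difference.
\end{remark}

\section{Examples}

Both examples use the notation of the proof of Theorem~\ref{thm:lower}, with $\tau=1$, $T=0$ and no noise.

\subsection{Example 1: an error that does not shrink with the horizon}

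On the compact state set of Theorem~\ref{thm:lower}, the persistent error is scaled by $\sigma_r$ and can be small. This comes only from packing all the cells into one rectangle. Place them side by side without scaling, so that $\mathcal X=[0,\infty)\times\mathbb R$. Steps 3--5 still apply, and no condition on $\sigma_r$ is needed.

Take any constant weight $M_t=\mu I$. Case~1 applies for all sufficiently large $N$. From \eqref{eq:escape} with $j_0\le m-2$, and then \eqref{eq:eps} and \eqref{eq:C}, we obtain for all $k\ge N$
\[
|\hat x_k-x_k|\ \ge\ \varepsilon L^{N-m-1}\ \ge\ \tfrac13\,\rho\,\varepsilon_0\sqrt{1-L^{-2}}\;L^{-i-2}\sqrt\mu .
\]
The right side depends only on $L$ and $\mu$, and the initial prior error is $b_m<2$. On this one system, lengthening the horizon does not even make the worst-case noise-free error small.

\subsection{Example 2: the variable forgetting recursion}

The weight in \cite{deniz,sanchez} follows the variable forgetting scheme of \cite{fortescue}. It can be written as
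\[
P_t^{-1}=\alpha_t\big(P_{t-1}^{-1}+\bar x_t\bar x_t^T\big),\qquad
\alpha_t=1-\frac{|\hat v_t|^2}{\sigma\,(1+\bar x_t^TP_{t-1}\bar x_t)} .
\]
Here $\sigma>0$ is a tuning constant, $\hat v_t$ is the residual at the first sample of the window, and $\alpha_t$ is replaced by $1$ when a trace bound would be exceeded.

Let the initial weight be $\mu I$, and let $N$ be large enough for Case~1. With this weight and a prior $(\bar z,0)\in J\times\{0\}$, the minimizers are the points $(\hat z,0)$ where $\hat z$ minimizes $\mu(z-\bar z)^2+V(z)$ on $J'$. Select the largest one. Adding the optimality inequalities for two priors shows that $\hat z$ is nondecreasing in $\bar z$. The map $\bar z\mapsto F(\hat z,0)$ is thus a nondecreasing map of the compact interval $J$ into itself, so it has a fixed point.

Translate the state coordinates so that this fixed prior is the origin, and start the estimator there. The translation leaves $L,\lambda,\gamma,\kappa$ unchanged. Along the run $\bar x_t=0$. Also $\hat v_t=0$, because every point of $J'\times\{0\}$ has the true output. Hence $\alpha_t=1$ and the weight never changes, for any $\sigma$ and any trace bound. The estimator of \cite{deniz} can therefore keep a nonzero error on exact data at arbitrarily long horizons, on translates of one system, in runs where its weight has condition number $1$.

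\section{Conclusions}

With a smoothed prior and quadratic costs, exponential detectability and a long horizon do not ensure stability for any constant arrival cost weight. Over the class of Lipschitz, exponentially detectable systems with fixed $L$, $\lambda$ and sufficiently large $\gamma$, the weight must be allowed to vary by a factor $\kappa^{\theta+o(1)}$, where $\theta=2\ln L/\ln(1/\lambda)$. An explicit periodic weight shows that this much variation is enough when the residuals are unconstrained.

The lower bound is a worst-case statement, proved on a Lipschitz system without process noise. It does not exclude constant weights under additional assumptions, such as observability or controllability through the process noise. The power of $\ln\kappa$ between the two bounds remains undetermined.

\end{document}
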